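# A short proof of a corrected convergence theorem for the pattern search and implicit filtering algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

PSIFA is a derivative-free algorithm of Diniz-Ehrhardt, Ferreira and Santos for linearly constrained problems with noisy objective functions. The main theorem of their 2017 manuscript asserts that all limit points of the iterates are stationary. We show that this is false as stated, even without noise, and give a short proof of a corrected theorem with the same conclusion. The correction assumes three properties on which the original argument relies: the feasible poll directions generate the approximate tangent cone, the noise is negligible relative to the step length at unsuccessful iterations, and each move is bounded by a multiple of the step length. Examples show that none of the three can be omitted. Degenerate constraints are covered once the constraints are scaled and cone generators are added to the pattern.

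**Keywords:** Derivative-free optimization; pattern search; linear constraints; noisy optimization; global convergence; counterexamples.

**AMS Subject Classification:** 90C56; 90C30; 65K05

## 1 Introduction

Pattern search methods for linearly constrained problems sample the objective function along directions that conform to the nearby constraints. They were introduced by Lewis and Torczon [11]. Audet and Dennis [2] analyzed them by taking limits along unsuccessful iterations, whereas Kolda, Lewis and Torczon [8] bounded a stationarity measure in terms of the step length. Directions for degenerate constraints are treated by Lewis, Shepherd and Torczon [10], and recent polling sets for polyhedra are due to Roberts and Royer [13].

Diniz-Ehrhardt, Ferreira and Santos [3] combined pattern search with Kelley's implicit filtering [7] and a nonmonotone sufficient decrease test [5, 12], obtaining the algorithm PSIFA. Their main result, Theorem 4.11, asserts that every limit point of the iterates is stationary for the smooth part of the objective function. Our references to [3] concern the manuscript of December 5, 2017. Later versions, and the sequel [4] on Lipschitz functions, are not examined here.

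Our purpose is to simplify the proof of that theorem. **Its literal statement cannot be proved, because it is false.** Example 5.1 refutes it with a convex quadratic function, no noise, and the parameter values of [3]. We prove its full conclusion under three conditions, H1–H3 of Section 4, which make explicit what the argument of [3] takes for granted. We also show that each of them is indispensable. As in [3], no compactness, Lipschitz gradient, rational data or monotone decrease is required.

The closest earlier argument, and the shortest we know for a conclusion of this kind, is that of Kungurtsev, Rinaldi and Zeffiro [9, Theorem 3.1]; see also Dzahini, Rinaldi, Royer and Zeffiro [6, Lemma 2.5 and Theorem 2.2]. For problems without noise or inequality constraints, they showed that expanding the step length carries stationarity from the unsuccessful iterates to all the others. We use their idea. The proof in [9] bounds the gradient at unsuccessful iterations, locates the next such iteration after a given one, and sums a geometric series in between.

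We replace the tracking of successful runs by a single inequality for

$$\psi_k=\|x^k-x^*\|+\text{constant}\times\text{step length},$$

where $x^*$ is the limit point. This quantity cannot decrease when the step length is expanded, so its record lows yield unsuccessful iterations that approach $x^*$. One passage to the limit, in the manner of [2], then finishes the proof. No gradient bound, cosine measure or stationarity measure is involved. In contrast with [3], there is no separate case for finite termination and no need to identify the active set. No result of [3] is invoked.

Section 2 describes the problem and Section 3 the algorithm. Section 4 contains the proof, Section 5 the counterexamples, and Section 6 our final remarks.

Throughout, $\|\cdot\|$ is the Euclidean norm, $e_i$ is a coordinate vector and $M^+$ is the pseudoinverse of $M$. The set of nonnegative combinations of elements of $\mathcal D$ is $\operatorname{cone}\mathcal D$, with $\operatorname{cone}\emptyset=\{0\}$.

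## 2 Background

Writing each finite inequality bound of [3] as a separate constraint, we consider

$$\min\ f(x)\equiv f_s(x)+\Phi(x)\quad\text{s.t.}\quad x\in\Omega,\tag{1}$$

$$\Omega=\{x\in\mathbb R^n\mid a_i^\top x=b_i,\ i\in\mathcal E;\ \ a_i^\top x\le b_i,\ i\in\mathcal I\}.$$

The index sets are finite and $\Phi:\mathbb R^n\to\mathbb R$ is the noise. As in [3], we always assume that $f_s:\mathbb R^n\to\mathbb R$ is continuously differentiable and that $f$ is bounded below in $\Omega$.

For $x\in\Omega$ and $\epsilon\ge0$, the $\epsilon$-active inequalities and the approximate tangent cone are

$$\mathcal I(x,\epsilon)=\{i\in\mathcal I\mid b_i-a_i^\top x\le\epsilon\},$$

$$\mathcal K^\circ(x,\epsilon)=\{d\mid a_i^\top d=0,\ i\in\mathcal E;\ \ a_i^\top d\le0,\ i\in\mathcal I(x,\epsilon)\}.$$

The tangent cone is $\mathcal T_\Omega(x)=\mathcal K^\circ(x,0)$. As in the conclusion of [3, Theorem 4.11], we call $x^*\in\Omega$ *stationary* if

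$$\nabla f_s(x^*)^\top d\ge0\quad\text{for all }d\in\mathcal T_\Omega(x^*).\tag{2}$$

A slack that is positive at $x^*$ stays bounded away from zero nearby. Hence, for all $x\in\Omega$ close enough to $x^*$ and all small enough $\epsilon$,

$$\mathcal I(x,\epsilon)\subseteq\mathcal I(x^*,0),\qquad\text{and so}\qquad\mathcal T_\Omega(x^*)\subseteq\mathcal K^\circ(x,\epsilon).\tag{3}$$

## 3 The PSIFA algorithm

We recall the method of [3]. Iteration $k$ has a point $x^k\in\Omega$, a tentative step length $\widetilde\alpha_k>0$, a tolerance $\epsilon_k>0$ and a pattern $\mathcal P^k$ of unit vectors. Its *feasible poll directions* are

$$\mathcal D^k=\{d\in\mathcal P^k\mid x^k+\widetilde\alpha_kd\in\Omega\}.$$

### 3.1 Building the pattern

Let $V$ have the columns $a_i$, $i\in\mathcal I(x^k,\epsilon_k)$, and $\pm a_i$, $i\in\mathcal E$. Put $F=V(V^\top V)^+$ and let $N$ be a basis matrix for the null space of $V^\top$. Given a fixed $\bar\epsilon>0$, let $\overline N$ be a basis matrix for the vectors orthogonal to all $a_i$ with $i\in\mathcal E\cup\mathcal I(x^k,\bar\epsilon)$. We take the identity as the basis matrix of $\mathbb R^n$. The *original pattern* consists of the normalized nonzero columns of $\pm N$, $\pm F$ and $\pm\overline N$.

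By the Minkowski–Weyl theorem, a cone defined by finitely many homogeneous linear inequalities is generated by finitely many of its elements [14, Theorem 19.1]. Adding such unit generators of $\mathcal K^\circ(x^k,\epsilon_k)$ to the original pattern gives the *completed pattern*. This is the standard treatment of degeneracy [10].

As in the proof of [3, Theorem 4.11], the same index sets always produce the same pattern. Therefore **only finitely many sets $\mathcal D^k$ occur**. Theorem 4.3 applies to any patterns of unit vectors with this property.

The next proposition serves only to verify condition H1 for these two patterns. Its first case is essentially [11, Proposition 8.2].

**Proposition 3.1.** *Suppose that $\widetilde\alpha_k\|a_i\|\le\epsilon_k$ for all $i\in\mathcal I$. Then $\mathcal K^\circ(x^k,\epsilon_k)\subseteq\operatorname{cone}\mathcal D^k$ in each of the following cases:*

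1. *the original pattern is used and the vectors $a_i$, $i\in\mathcal E\cup\mathcal I(x^k,\epsilon_k)$, are linearly independent;*
2. *the completed pattern is used.*

*Proof.* Write $\mathcal K^\circ=\mathcal K^\circ(x^k,\epsilon_k)$. A step of length $\widetilde\alpha_k$ in this cone preserves the equalities and the $\epsilon_k$-active inequalities. It also preserves the other inequalities, whose slacks exceed $\epsilon_k\ge\widetilde\alpha_k\|a_i\|$. Thus $\mathcal P^k\cap\mathcal K^\circ\subseteq\mathcal D^k$, which settles case 2.

In case 1, $V^\top F$ is the orthogonal projector onto the range of $V^\top$. By independence, this range contains the coordinate vector $e_i$ associated with each $i\in\mathcal I(x^k,\epsilon_k)$. Hence $V^\top Fe_i=e_i$ and $-Fe_i\in\mathcal K^\circ$. Any $w\in\mathcal K^\circ$ differs from the nonnegative combination

$$\sum_{i\in\mathcal I(x^k,\epsilon_k)}(-a_i^\top w)(-Fe_i)$$

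by a null vector of $V^\top$. That vector is a nonnegative combination of the columns of $\pm N$, which also lie in $\mathcal K^\circ$. □

### 3.2 The quasi-Newton step

The *stencil gradient* $g_k$ is the minimum-norm least-squares solution of

$$\widetilde\alpha_k\,g^\top d=f(x^k+\widetilde\alpha_kd)-f(x^k),\qquad d\in\mathcal D^k.$$

The quasi-Newton direction is $-B_k^{-1}g_k$, projected onto the null space of the equality constraints. The matrix $B_k$ is obtained from a given $B_0$ by BFGS updates between consecutive quasi-Newton attempts. Starting from the largest feasible step in $[0,1]$, a bounded number of backtracking reductions is allowed in search of a point $x_{QN}\in\Omega$ with $f(x_{QN})<f(x^k)$.

These details matter only in Examples 5.3 and 5.4, where $\Omega=\mathbb R$. In that case $g_k$ is the central difference, and $B_k=(g_k-g_{\bar k})/(x^k-x^{\bar k})$, where $\bar k$ is the iteration of the previous attempt.

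### 3.3 The algorithm

**Algorithm 1: PSIFA**

**Input.** $x^0\in\Omega$; $\widetilde\alpha_0,\alpha_{\max},\epsilon_0,\bar\epsilon,\gamma>0$; $p>1$; $\rho_1>1>\rho_2>0$; a positive summable sequence $\{\eta_k\}$.

**For** $k=0,1,\dots$ **do**

**Step 1.** Build $\mathcal P^k$ and $\mathcal D^k$.

**Step 2.** The iteration is *successful* if some $d\in\mathcal D^k$ satisfies

$$f(x^k+\widetilde\alpha_kd)\le f(x^k)-\gamma\widetilde\alpha_k^p+\eta_k.\tag{4}$$

In that case, let $x_{PS}$ be a best feasible poll point and set $\alpha_k=\widetilde\alpha_k$. Otherwise, set $x_{PS}=x^k$ and $\alpha_k=0$. Put

$$\widetilde\alpha_{k+1}=\begin{cases}\rho_2\widetilde\alpha_k&\text{if iteration }k\text{ is unsuccessful},\\ \widetilde\alpha_k&\text{if }k\text{ is successful and }k-1\text{ was unsuccessful},\\ \min\{\alpha_{\max},\rho_1\widetilde\alpha_k\}&\text{otherwise}.\end{cases}\tag{5}$$

**Step 3.** If $f(x_{PS})<f(x^k)$, attempt a quasi-Newton step. If a point $x_{QN}$ is obtained, let $x^{k+1}$ be the better of $x_{PS}$ and $x_{QN}$. In all other cases, set $x^{k+1}=x_{PS}$.

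**Step 4.** Set $\epsilon_{k+1}=\min\{1,\widetilde\alpha_{k+1}\}$.

*Remarks concerning Algorithm 1:*

1. In [3], rule (5) is expressed through the test $x^k\ne x^{k-1}$, which holds exactly when iteration $k-1$ is successful.
2. In Theorem 4.3, Step 4 may be replaced by any rule with $\epsilon_k=\mathcal O(\widetilde\alpha_k)$.

## 4 Convergence analysis

Following [3, 7], let $\|\Phi\|_{\mathcal S(x,t,\mathcal V)}$ be the largest value of $|\Phi|$ at $x$ and at the points $x+td$, $d\in\mathcal V$. Theorem 4.11 of [3] asserts that all limit points of Algorithm 1 satisfy (2) provided that

$$\|\Phi\|_{\mathcal S(x^k,\widetilde\alpha_k,\mathcal P^k)}=o(\widetilde\alpha_k)\quad\text{along the successful iterations.}\tag{6}$$

For a limit point $x^*$, we replace (6) by the following conditions.

**H1.** $\mathcal K^\circ(x^k,\epsilon_k)\subseteq\operatorname{cone}\mathcal D^k$ for all large $k$ such that $x^k$ lies in a fixed neighborhood of $x^*$.

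**H2.** $\|\Phi\|_{\mathcal S(x^k,\widetilde\alpha_k,\mathcal D^k)}=o(\widetilde\alpha_k)$ along the unsuccessful iterations.

**H3.** There is $C>0$ such that $\|x^{k+1}-x^k\|\le C\widetilde\alpha_k$ for all $k$.

Each condition corresponds to a step of the original argument.

- That argument treats every rejected generator as having failed the decrease test. This presupposes that its poll point is feasible (H1).
- It applies the noise bound to rejected step lengths [3, (31)], which (6) does not cover (H2).
- It is carried out for pattern moves $x^{k+1}=x^k+\alpha_kd^k$, for which H3 holds with $C=1$. Quasi-Newton steps also satisfy H3 if those longer than $C\widetilde\alpha_k$ are discarded, for any fixed $C\ge1$.

The first lemma begins with the usual telescoping argument, as in [3, Theorem 4.7].

**Lemma 4.1.** *The tentative step lengths $\widetilde\alpha_k$ tend to zero.*

*Proof.* Every iteration satisfies $f(x^{k+1})\le f(x^k)-\gamma\alpha_k^p+\eta_k$. Summing gives

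$$\gamma\sum_k\alpha_k^p\le f(x^0)-\inf_\Omega f+\sum_k\eta_k<\infty,$$

so $\alpha_k\to0$. By (5), $\{\widetilde\alpha_k\}$ is bounded and $\widetilde\alpha_{k+1}\le\rho_2\widetilde\alpha_k+\rho_1\alpha_k$. Thus $\limsup\widetilde\alpha_k\le\rho_2\limsup\widetilde\alpha_k$, and this upper limit is zero. □

**Lemma 4.2.** *Under H3, every limit point $x^*$ of $\{x^k\}$ is a limit point along the unsuccessful iterations.*

*Proof.* Put $L=C/(\rho_1-1)$ and $\psi_k=\|x^k-x^*\|+L\widetilde\alpha_k$. By H3 and the triangle inequality,

$$\psi_{k+1}-\psi_k\ge L(\widetilde\alpha_{k+1}-\rho_1\widetilde\alpha_k).\tag{7}$$

The numbers $\psi_k$ are positive, and $\liminf\psi_k=0$ by Lemma 4.1. Hence infinitely many $k$ satisfy $\psi_{k+1}<\min_{j\le k}\psi_j$, and along these indices

$$\|x^k-x^*\|\le\psi_{k+1}+C\widetilde\alpha_k\to0.$$

For large such $k$, (7) and Lemma 4.1 give $\widetilde\alpha_{k+1}<\rho_1\widetilde\alpha_k\le\alpha_{\max}$. By (5), iteration $k$ or iteration $k-1$ is unsuccessful. In either case, the iterate at that iteration is $x^k$. □

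We can now prove the main result.

**Theorem 4.3.** *Let $f=f_s+\Phi$ be bounded below in $\Omega$, with $f_s$ continuously differentiable. Let $\{x^k\}$ be generated by Algorithm 1 with $\epsilon_k=\mathcal O(\widetilde\alpha_k)$, and let $x^*$ be any limit point. If H1–H3 hold, then*

$$\nabla f_s(x^*)^\top d\ge0\quad\text{for all }d\in\mathcal T_\Omega(x^*).$$

*Proof.* By Lemma 4.2, $x^k\to x^*$ along a sequence of unsuccessful iterations. Since only finitely many sets $\mathcal D^k$ occur, we may take $\mathcal D^k=\mathcal D$ constant along it. Each $d\in\mathcal D$ violates (4), so

$$\frac{f_s(x^k+\widetilde\alpha_kd)-f_s(x^k)}{\widetilde\alpha_k}>-\gamma\widetilde\alpha_k^{p-1}-\frac{2\|\Phi\|_{\mathcal S(x^k,\widetilde\alpha_k,\mathcal D)}}{\widetilde\alpha_k}.$$

The right side tends to zero by Lemma 4.1 and H2. The left side tends to $\nabla f_s(x^*)^\top d$ by the mean value theorem. Therefore $\nabla f_s(x^*)^\top d\ge0$ for all $d\in\operatorname{cone}\mathcal D$. Since $\epsilon_k\to0$, (3) and H1 give

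$$\mathcal T_\Omega(x^*)\subseteq\mathcal K^\circ(x^k,\epsilon_k)\subseteq\operatorname{cone}\mathcal D$$

for large $k$ in the sequence. □

**Corollary 4.4.** *Let the inequalities be scaled so that $\|a_i\|\le1$, and let Algorithm 1 satisfy H2 and H3. With the completed pattern, every limit point is stationary, whether degenerate or not. With the original pattern, every limit point $x^*$ at which the vectors $a_i$, $i\in\mathcal E\cup\mathcal I(x^*,0)$, are linearly independent is stationary.*

*Proof.* By Lemma 4.1, $\epsilon_k=\widetilde\alpha_k$ for large $k$, and $\epsilon_k\to0$. So H1 follows from Proposition 3.1 and the first inclusion in (3). □

*Remarks concerning Theorem 4.3:*

1. *Unrestricted quasi-Newton steps.* H3 enters only through Lemma 4.2. Under H1 and H2 alone, every limit point along the unsuccessful iterations is therefore stationary. There are infinitely many such iterations, since otherwise (5) would keep $\widetilde\alpha_k$ away from zero. In particular, H3 is unnecessary if $\{x^k\}$ converges.

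2. *The noise bounds used in [3] suffice.* If there are infinitely many successful iterations, replace each unsuccessful index in the proof by the last one before the next success. The iterate is unchanged, so H2 is needed only at those indices, which is where [3, (31)] uses it. Otherwise the iterates are eventually equal to $x^*$. For that case, [3, (18)] assumes $\|\Phi\|_{\mathcal S(x^*,t,\mathcal T_\Omega(x^*))}=o(t)$, which implies H2 because $\mathcal D^k\subseteq\mathcal T_\Omega(x^k)$.

## 5 Counterexamples

Each example satisfies all the stated hypotheses of [3, Theorem 4.11], including (6), and has a nonstationary limit point. Each violates exactly one of H1–H3. We use the original pattern, keep Step 3, and take the values of [3]:

$$\rho_1=2,\quad\rho_2=\tfrac12,\quad\alpha_{\max}=10,\quad\gamma=10^{-5},\quad p=\tfrac32,\quad\epsilon_0=1,\quad\bar\epsilon=10^{-10}.$$

### 5.1 Failure of H1

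**Example 5.1** (Degenerate constraints). Let

$$\Omega=\{x\in\mathbb R^4\mid |x_1|\le x_3,\ |x_2|\le x_3\},$$

with unit normals $(\pm e_1-e_3)/\sqrt2$ and $(\pm e_2-e_3)/\sqrt2$. Take $f_s(x)=(x_3-1)^2$, $\Phi=0$ and $x^0=0$. As in [3], let $\widetilde\alpha_0=1$, $\eta_0=\gamma$ and $\eta_k=\gamma/k^3$ for $k\ge1$.

On the $x_4$-axis all four constraints are active, $VV^\top=\operatorname{diag}(1,1,2,0)$ and $F=(VV^\top)^+V$. The pattern thus consists of

$$\pm e_4,\qquad(\pm2e_1\pm e_3)/\sqrt5,\qquad(\pm2e_2\pm e_3)/\sqrt5.$$

The last eight directions are infeasible for every positive step length, so $\mathcal D^k=\{\pm e_4\}$. Since $f$ is constant on the axis, no quasi-Newton step is attempted and the iterates stay there.

Iteration $k\ge1$ is successful exactly when $\widetilde\alpha_k\le k^{-2}$. This happens infinitely often, because each failure halves the step length. The moves are summable, so the iterates converge to a point $x^*$ of the axis. But $e_3\in\mathcal T_\Omega(x^*)$ and $\nabla f_s(x^*)^\top e_3=-2$.

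The gap lies in the use of [3, Proposition 3.1]. Its proof expresses each vector of the cone as a nonnegative combination of pattern directions, but in the degenerate case those directions need not belong to the cone.

**Example 5.2** (Independent but unscaled constraints). In $\mathbb R^2$, impose $-2x_1\pm8x_2\le0$. Take $f_s(x)=(x_2-1)^2$, $\Phi=0$, $x^0=e_1$, $\widetilde\alpha_0=1$ and $\eta_k=\gamma2^{-p(k+1)/2}$. Break ties in favor of $-e_1$.

Suppose that $x^k=se_1$ and $\widetilde\alpha_k\in\{s,s/2\}$, with $0<s\le1$. Both slacks equal $2s>\epsilon_k$, so the pattern is $\{\pm e_1,\pm e_2\}$ and $\mathcal D^k=\{\pm e_1\}$. As $f$ is constant along $e_1$, no quasi-Newton step is attempted, and the iteration is successful exactly when $\widetilde\alpha_k\le2^{-(k+1)/2}$.

By induction, failures and successes alternate, with $x^{2j}=2^{-j}e_1$ and $\widetilde\alpha_{2j}=2^{-j}$. The limit is $0$, where $d=(4,1)^\top$ is tangent and $\nabla f_s(0)^\top d=-2$. Thus the scaling in Corollary 4.4 cannot be omitted.

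### 5.2 Failure of H2

**Example 5.3.** Let $\Omega=\mathbb R$ and $f_s(x)=(x-1)^2/2$. Let $\Phi=1$ on $[0,\infty)$ and $\Phi=0$ elsewhere. Let $\tau>0$ be the smallest step allowed by the backtracking, and put $h=\min\{\tau,1/4\}$. Take $x^0=-h$, $\widetilde\alpha_0=h$, $B_0=1$ and $\eta_k=2^{-k}h$.

Suppose that $x^{2j}=-s$ and $\widetilde\alpha_{2j}=s$, where $s=2^{-j}h$. Both $f(0)$ and $f(-2s)$ exceed $f(-s)+s\ge f(-s)+\eta_{2j}$, so iteration $2j$ is unsuccessful.

The next poll meets no noise. It succeeds at $-s/2$, where $f$ is lower by more than $s/2$. The central differences at successful iterations are exact, so $B_k=1$ throughout. The quasi-Newton trial points are $-s+t(1+s)$ with $t\ge\tau$. They are nonnegative, so they have $f\ge1>f(-s)$ and are rejected.

Hence $x^{2j+2}=-s/2$ and $\widetilde\alpha_{2j+2}=s/2$. Conditions (6), H1 and H3 hold, yet $x^k\to0$ and $f_s'(0)=-1$.

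### 5.3 Failure of H3

Audet [1] constructed nonstationary limit points for generalized pattern search. In the next example, such a point is produced by the BFGS steps.

**Example 5.4.** Let $\Omega=\mathbb R$ and $f_s(x)=x^2(x-1)(2x-1)$, so that $f_s'(0)=0$ and $f_s'(1)=1$. With $\delta_j=2^{-j}$, define

$$u_j=-4\delta_j,\qquad v_j=-3\delta_j,\qquad w_j=1+6\delta_j^2.$$

For a term $z$ of the sequence $u_1,v_1,w_1,u_2,\dots$, let $z^-$ and $z^+$ be its predecessor and successor. We make the algorithm visit a tail of this sequence.

The values of $f_s/\delta_j^2$ at $u_j,v_j,w_j,u_{j+1}$ tend to $16,9,6,4$, respectively. So, for large $j$,

$$f_s(z)-f_s(z^+)\ge\delta_j^2,\qquad z\in\{u_j,v_j,w_j\}.\tag{8}$$

*The slopes.* Starting from $g(u_1)\ne0$, define

$$g(z)=g(z^-)\,\frac{z-z^+}{z^--z^+}.$$

At $u_j$, $v_j$ and $w_j$, this fraction equals $-\delta_j$, $1$ and $-1/\delta_j$, respectively, up to positive factors $1+\mathcal O(\delta_j)$. Since $\sum\delta_j<\infty$, the numbers $g(w_j)$ have a nonzero limit. Choose $g(u_1)$ so that this limit is $1$. Then $g(u_j)$ and $g(v_j)$ are asymptotic to $-\delta_j$. The recursion also gives

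$$\frac{g(z)-g(z^-)}{z-z^-}=\frac{g(z)}{z-z^+}>0.\tag{9}$$

*The noise.* Put $t(u_j)=t(v_j)=\delta_j^3$ and $t(w_j)=2\delta_j^3$. Fix a large $J$. For $j\ge J$ and $z\in\{u_j,v_j,w_j\}$, prescribe

$$f(z\pm t(z))=f_s(z)\pm t(z)g(z),\qquad f(u_j\pm2^i\delta_j^3)=f_s(u_j),\quad i=1,\dots,5.$$

Let $f=f_s$ elsewhere, and put $\Phi=f-f_s$. For large $J$, the modified points are distinct from one another and from all the terms $z$. Since $g(z)-f_s'(z)\to0$ and $f_s'(u_j)\to0$, the noise at a modified point $z\pm t$ is $o(t)$ as $j\to\infty$. In particular, $\Phi$ is bounded and $f$ is bounded below.

*The iterations.* Take $x^0=u_J$, $\widetilde\alpha_0=32\delta_J^3$ and $B_0=g(u_J)/(u_J-v_J)$. Group the iterations into blocks of eight, indexed by $j\ge J$, and set $\eta_k=\gamma\delta_j^{3p}$ in block $j$.

Suppose that block $j$ starts at $u_j$ with step length $32\delta_j^3$. Its first five iterations fail, because the poll values equal $f(u_j)$ and $\gamma\widetilde\alpha_k^p>\eta_k$. The step length is then $t(u_j)$.

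A poll at $z\in\{u_j,v_j,w_j\}$ with step length $t(z)$ achieves the decrease $t(z)|g(z)|$. For large $J$,

$$\gamma\,t(z)^p\le t(z)|g(z)|<\delta_j^2,$$

so this poll succeeds. Its stencil gradient is $g(z)$. By (9) and the choice of $B_0$, the full quasi-Newton step leads to $z^+$. By (8), that point is accepted and preferred to the poll point.

Rule (5) gives the successive step lengths $t(v_j)$, $t(w_j)$ and $4\delta_j^3=32\delta_{j+1}^3$. The last three iterations of the block therefore move to $v_j$, $w_j$ and $u_{j+1}$, which closes the induction.

Conditions (6), H1 and H2 hold, and all the model Hessians are positive. Nevertheless $w_j\to1$, and $1$ is not stationary.

## 6 Final remarks

Theorem 4.11 of [3] does not hold as stated, but its conclusion holds under H1–H3, none of which can be dropped. The proof consists of a telescoping sum (Lemma 4.1), the inequality (7) (Lemma 4.2) and one limit of difference quotients (Theorem 4.3).

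Two of the conditions can be enforced on any polyhedron. Scaling the constraints and completing the pattern gives H1, and discarding long quasi-Newton steps gives H3. With these changes to the algorithm, the only change to the hypotheses of [3] is that the noise is controlled at unsuccessful iterations instead of successful ones.
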